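\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\defeq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\done}{\hfill\IEEEQED}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Finite-Rank Kernels and Bayes-Optimal Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
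\maketitle

\begin{abstract}
We determine when a kernel of finite rank is exactly optimal for a family of distributions, in the sense that linear classifiers on its features reach the Bayes error in every task generated by the family. For analytic families that involve at least three directions of the data, such a kernel exists if and only if the logarithms of the densities, or their powers with one fixed nonzero real exponent, span a finite-dimensional space. We also give the smallest possible rank. The kernel is only assumed to be measurable, and the dependence between data and label is arbitrary. We show that the same rank is needed to order the labels by posterior probability, in any data dimension, even approximately and with features designed for the task. Finally, we prove that the Fisher kernel of a score with rank at least two is optimal precisely for exponential families and their power deformations.
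\end{abstract}

\section{Introduction}
Kernel machines and neural networks classify in the same two stages: the data are mapped to features, and the label with the largest linear score is returned. The features are often built once and then reused as the classes and their frequencies change. The classical instance is the Fisher kernel \cite{JH}, whose finite-dimensional feature is derived from a generative model and is meant to serve all tasks that follow the model. This raises a basic question. For which models does some fixed, finite-dimensional feature lose nothing, and what is that feature?

Information-theoretic analyses give a local answer. Xu and Zheng \cite{XZ} studied kernels through their feature subspaces. They showed that the kernel formed by the maximal correlation functions of a task attains the minimum error for that task, and that the Fisher kernel approximates it when the classes are close to each other. Related asymptotic results appear in \cite{Tsuda,HMWZ,XHZW}. Outside the local regime, two sufficient conditions are standard: the classes belong to an exponential family (see, e.g., \cite{Lak}), or the density ratio has finite rank (see, e.g., \cite{DLS}). The known obstructions concern other requirements. The Pitman--Koopman--Darmois theorem \cite{Koopman} treats sufficiency for growing samples, the softmax bottleneck \cite{Yang} treats probabilities produced by a prescribed link, and the dimension bounds for retrieval \cite{Weller,Roz} treat embeddings that realize all subsets or all orderings. They do not say whether a given model admits correct \emph{decisions}, for which two features suffice in any single task (cf.\ \cite{GA}).

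In this paper, we give a necessary and sufficient condition, which to our knowledge is the first. We attach to the model a \emph{power subspace} for each real exponent $\alpha$. The case $\alpha=1$ corresponds to the maximal correlation kernel, and $\alpha=0$ to the features of a softmax model. It is elementary that a finite-dimensional power subspace is optimal. Our main result is the converse: when the model involves at least three directions of the data, any $d$ measurable features that solve all tasks with at most $2d^2$ classes force some power subspace to have dimension at most $d$. This determines the minimum rank of an optimal kernel, and shows that it is infinite already for translates of a mixture of two Gaussians. We then prove an approximate version for ranking, and characterize the models whose Fisher kernel is exactly optimal.

The models that emerge are submodels of the $\alpha$-families of information geometry \cite{AN}, up to the indexing of the exponent. Wong \cite{Wong} characterized the associated geometry by projective flatness and constant curvature. Our proofs borrow three ideas. Arbitrarily many Voronoi cells in $\R^3$ can be mutually adjacent \cite{DV}. A continuous symmetry of a web acts on its abelian relations and makes them exponential polynomials \cite{MPP}. Finally, Ax's theorem \cite{Ax} limits the algebraic relations among exponentials.

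\section{Preliminaries and Notations}
Let $\cX\subset\R^n$ and $\Theta\subset\R^m$ be connected open sets with $0\in\Theta$. We fix probability densities $\pi(\cdot\,;\theta)$, $\theta\in\Theta$, not all equal, such that $\pi$ is positive and real analytic on $\cX\times\Theta$. ``Almost everywhere'' (a.e.) refers to Lebesgue measure $|\cdot|$, and a set is \emph{non-null} if no set of measure zero contains it.

\subsection{Classification Tasks}
A \emph{task} consists of a label set $\cY=\{1,\dots,N\}$, a positive prior $P_Y$, and class distributions $P_{X|Y=y}=\pi(\cdot\,;\theta_y)$. We call $u=(\theta,c)\in\Omega\defeq\Theta\times\R$ a \emph{weighted class}, and write $u+t\defeq(\theta,c+t)$ and
\begin{align}
z_\theta(x)\defeq\log\frac{\pi(x;\theta)}{\pi(x;0)},\qquad \ell_u(x)\defeq z_\theta(x)+c .
\end{align}
A list of weighted classes $u_y=(\theta_y,c_y)$ defines the task with $P_Y(y)\propto e^{c_y}$. Its posterior is $P_{Y|X}(y|x)\propto\exp\ell_{u_y}(x)$.

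The \emph{effective dimension} of the family is
\begin{align}
r\defeq\max_{x\in\cX}\ \dim\spn\{\nabla_xz_\theta(x)\colon\theta\in\Theta\}\ \geq 1 .
\end{align}
It counts the directions of the data that affect the likelihood ratios, and it can exceed the number $m$ of parameters.

\subsection{Kernel and Feature Subspace}
A kernel of rank $d$ has the form $k(x,x')=\ip{f(x)}{f(x')}$, where $f\colon\cX\to\R^d$ is measurable with linearly independent entries. The scores available to a classifier on $k$ form the feature subspace $\cG=\spn\{f\}$, so we work with $\cG$, as in \cite{XZ}. A bias term is represented by including the constant function in $\cG$.

\begin{definition}[Optimal Kernel]
A subspace $\cG$ \emph{solves} a task if there are $g_y\in\cG$, $y\in\cY$, such that $\hat y(x)\defeq\argmax_y g_y(x)$, with ties resolved toward the smallest label, attains the Bayes error. Equivalently, $\hat y(x)$ maximizes $P_{Y|X}(\cdot|x)$ for a.e.\ $x$. We call $\cG$, and any kernel with this subspace, \emph{optimal} if it solves all tasks.
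\end{definition}

With a bias term, the maximal correlation kernel of a task \cite{XZ} has the subspace $\spn\{P_{X|Y=y}/P_X\colon y\in\cY\}$. The Fisher kernel has the subspace $\spn\{1,s\}$, where $s(x)\defeq\nabla_\theta z_\theta(x)|_{\theta=0}$ is the score function.

\subsection{Analytic Functions}
A nonzero analytic function on a connected open set vanishes only on a null set. Applying this to determinants gives the following fact.

\begin{fact}\label{fact:rank}
For analytic $\psi\colon\Omega\times\cX\to\mathbb{C}$, call $\dim\spn\{\psi(u,\cdot)\colon u\in\Omega\}$ the rank of $\psi$. The rank is at most $d$ if and only if all determinants $\det[\psi(u_k,x_l)]_{k,l=0}^d$ vanish. It is unchanged when $u$, or $x$, is restricted to a non-null set.
\end{fact}

We will also use the following theorem of Ax.

\begin{fact}[\cite{Ax}]\label{fact:ax}
Let $y_1,\dots,y_k$ be germs of complex-valued analytic functions at a point, such that no nontrivial rational linear combination of them is constant. Then the field $\mathbb{C}(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb{C}$.
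\end{fact}

\section{Power Subspaces}
This section constructs the subspaces that appear in our characterization, and shows that a family essentially determines its exponent.

\subsection{Construction and Optimality}
\begin{definition}[Power Subspace]
Let $\phi_0(t)\defeq t$, and $\phi_\alpha(t)\defeq e^{\alpha t}/\alpha$ for $\alpha\neq0$. The power subspace with exponent $\alpha$ is
\begin{align}
\cG_\alpha\defeq\spn\{\phi_\alpha(\ell_u)\colon u\in\Omega\}.
\end{align}
We write $d_\alpha\defeq\dim\cG_\alpha$ and $d^*\defeq\min_{\alpha\in\R}d_\alpha$, both possibly infinite.
\end{definition}

Thus $\cG_0$ is spanned by the constant and the log-likelihood ratios, and the other $\cG_\alpha$ are spanned by the $\alpha$-th powers of the likelihood ratios. Since $\phi_\alpha$ is strictly increasing, we have the following property.

\begin{property}\label{propty:suff}
For each real $\alpha$ and each task, the scores $g_y=\phi_\alpha(\ell_{u_y})\in\cG_\alpha$ order the labels exactly as the posterior does. Hence, if $d_\alpha<\infty$, there is an optimal kernel of rank $d_\alpha$.
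\end{property}

Multiplying all scores by a positive function $h$ changes no decision, so $h\cG_\alpha$ is optimal as well. Up to this freedom, a finite-dimensional $\cG_\alpha$ with $\alpha\ne0$ comes from a maximal correlation kernel. To see this, take a basis $\{e^{\alpha z_{\theta_y}}\}$ of $\cG_\alpha$, and a function $q>0$ that makes each $qe^{\alpha z_{\theta_y}}$ integrable. For class densities proportional to these functions, the maximal correlation kernel has the subspace $(q/P_X)\,\cG_\alpha$.

\subsection{Uniqueness of the Exponent}
Our proofs first produce a complex exponent, so we also define $\cG_\alpha$ and $d_\alpha$ for $\alpha\in\mathbb{C}$, using complex spans. The next result is proved in Appendix~\ref{app:exp}.

\begin{proposition}\label{prop:exp}
Suppose $\alpha\neq\beta$ are complex numbers with $d_\alpha,d_\beta<\infty$. Then both are nonzero, and $\beta/\alpha$ is a positive rational number. In particular, $d_\alpha<\infty$ implies $\alpha\in\R$.
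\end{proposition}

Positive rational ratios do occur, since $d_\alpha<\infty$ implies $d_{k\alpha}<\infty$ for all positive integers $k$.

\section{Optimal Kernel Analysis}
We now show that no kernel improves on the power subspaces.

\subsection{Classification}
The following is our main result. Its proof occupies Appendices~\ref{app:tie} and~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose $r\geq3$. If a subspace $\cG$ of dimension $d\ge1$ solves all tasks with at most $2d^2$ classes, then $d_\alpha\leq d$ for some real $\alpha$. If the functions in $\cG$ are analytic, then in addition $h\cG_\alpha\subset\cG$ for some analytic $h\not\equiv0$.

Consequently, an optimal kernel of finite rank exists if and only if $d^*<\infty$, and its smallest possible rank is $d^*$.
\end{theorem}

In particular, every analytic optimal subspace of minimum dimension equals some $h\cG_\alpha$. If $d^*=\infty$, a kernel that solves all tasks with at most $N\ge2$ classes must have rank greater than $\sqrt{N/2}$. By analyticity, neither $r$ nor $d_\alpha$ changes when $\Theta$ is replaced by a small ball around $0$. So exact optimality is no easier to achieve when the classes are close.

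The proof uses the fact that the scores of two classes must agree on their common decision boundary. For $r\geq3$ there are tasks in which all $N$ classes share boundaries. They impose on the order of $N^2$ linear conditions on only $Nd$ weights. This redundancy lets us choose the weight vector of a class as a function of that class alone. Multiplying all prior weights by $e^t$ moves no boundary, so it acts linearly on the space of such choices. The exponent $\alpha$ is an eigenvalue of the generator of this action.

\subsection{Ranking}
Suppose next that all labels are to be ordered, as in top-$k$ prediction for all $k$. Then no condition on $r$ is needed, and one task defeats all features of low dimension. Appendix~\ref{app:rank} contains the proof.

\begin{theorem}\label{thm:rank}
For each integer $1\le d<d^*$, there exist a task and $\eps>0$ with the following property. For every measurable $f\colon\cX\to\R^d$ and all $w_y\in\R^d$, $y\in\cY$, with probability at least $\eps$ over $X$, some labels $y,y'$ satisfy
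\begin{gather*}
P_{Y|X}(y|X)>P_{Y|X}(y'|X)+\eps,\\
\ip{w_y}{f(X)}\leq\ip{w_{y'}}{f(X)}.
\end{gather*}
\end{theorem}

By Property~\ref{propty:suff}, dimension $d^*$ gives perfect rankings in all tasks. Below $d^*$, the ranking error of a network with a linear output layer has a positive floor, whatever its depth and even if it is trained on the task in question.

\subsection{Location Families}
For location families the condition becomes explicit. An \emph{exponential polynomial} is a finite sum of polynomials multiplied by functions $e^{\ip{a}{x}}$, $a\in\mathbb{C}^n$. The corollary below is verified in Appendix~\ref{app:loc}.

\begin{corollary}\label{cor:loc}
Let $\pi(x;\theta)=\pi_0(x-\theta)$, with $\cX=\Theta=\R^n$. Then $r=n$, and $d^*<\infty$ if and only if $\pi_0=e^{q}$ or $\pi_0=q^{-b}$, where $q$ is an exponential polynomial and $b>0$. For $n\geq3$, these are exactly the location families with an optimal kernel of finite rank.
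\end{corollary}

The Gaussian family has $d_0=n+1$. The Student family with $\nu$ degrees of freedom has $d_\alpha=n+2$ for $\alpha=-2/(\nu+n)$, in agreement with its known spherical decision boundaries \cite{Cooper}. In contrast, consider the mixture of two Gaussians
\begin{align}
\pi_0(x)\propto e^{-\|x\|^2/2}\cosh(x_1/2).\label{eq:mix}
\end{align}
Its logarithm is not entire, and its negative powers grow faster than any exponential. Hence $d^*=\infty$, and for $n\geq3$ no kernel of finite rank is optimal.

\subsection{Relationship to Other Approaches}
\subsubsection{Maximal Correlation Kernels and Neural Networks}
The maximal correlation kernels of all tasks have bounded rank if and only if $d_1<\infty$. A softmax layer on a fixed finite-dimensional feature reproduces all posteriors if and only if $d_0<\infty$. By Proposition~\ref{prop:exp}, these cases exclude each other, and the Student family belongs to neither. Theorem~\ref{thm:main} lists what else is possible. If $d$ features give the correct decisions, then some $d$ features give the whole posterior, through $P_{Y|X}\propto e^{g_y}$ or $P_{Y|X}\propto(\alpha g_y)^{1/\alpha}$.

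\subsubsection{Pairwise Classifiers}
The number of classes in Theorem~\ref{thm:main} has to grow with $d$. On $\cX=(0,1)^3$, with $\Theta=(-\frac12,\frac12)^3$, let
\begin{align*}
\pi(x;\theta)\propto\frac{1+\theta_1x_1+\theta_2x_2}{1+\theta_3x_3},
\end{align*}
so that $r=3$. After clearing denominators, the $3N$ features $x_3^j,x_1x_3^j,x_2x_3^j$, $0\le j<N$, solve all tasks with at most $N$ classes. However, a finite-dimensional $\cG_\alpha$ with $\alpha\neq0$ would contain all Taylor coefficients in $\theta$ of $(1+\theta_1x_1)^\alpha$ and $(1+\theta_3x_3)^{-\alpha}$. At least one of these series does not terminate, and neither does that of $\log(1+\theta_1x_1)$. So $d^*=\infty$. For this family, one-versus-one classifiers on six features reach the Bayes error in every task, while no finite number of features does so with one score per class.

\section{Fisher Kernel}
For the Fisher kernel, two directions of the data and four classes are enough. We prove the following in Appendix~\ref{app:fisher}.

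\begin{theorem}\label{thm:fisher}
Suppose the Jacobian of $x\mapsto s(x)$ has rank at least two at some point. Then the following are equivalent.
\begin{enumerate}
\item The Fisher kernel is optimal.
\item For some $\eps>0$, it solves all tasks with four classes and $\|\theta_y\|<\eps$, $y\in\cY$.
\item There are $\alpha\in\R$ and functions $\beta,\eta$ of $\theta$ such that
\begin{align}
\frac{\pi(x;\theta)}{\pi(x;0)}=\bigl[1+\alpha\bigl(\beta(\theta)+\ip{\eta(\theta)}{s(x)}\bigr)\bigr]^{1/\alpha},\label{eq:afam}
\end{align}
where $[1+\alpha t]^{1/\alpha}$ stands for $e^t$ when $\alpha=0$.
\end{enumerate}
\end{theorem}

The first-order optimality established in \cite{XZ} is therefore exact only for exponential families ($\alpha=0$), mixture families ($\alpha=1$), and the other power families in \eqref{eq:afam}.

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:fisher} both fail for scalar data. For $n=1$, the density \eqref{eq:mix} is strictly log-concave. Its likelihood ratios are monotone, so the Bayes regions are intervals \cite{KR}, and $s$ is strictly increasing. Every partition of a line into intervals is given by the pieces of a convex piecewise linear function. Hence the Fisher kernel is optimal, although $d^*=\infty$.
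\end{remark}

\section{Conclusion}
We have shown that the smallest dimension $d^*$ of a power subspace is the minimum rank of a Bayes-optimal kernel when $r\geq3$, and the minimum dimension for ranking labels for every $r$. The maximal correlation kernel and the softmax model correspond to two values of the exponent, and the Fisher kernel of a score with rank at least two is optimal exactly when its subspace is a power subspace. These results concern what a kernel can represent, and do not address training. We leave open the case $r=2$ of Theorem~\ref{thm:main}, an explicit value of $\eps$ in Theorem~\ref{thm:rank}, and a floor on the excess classification error that is uniform over all kernels of a given rank.

\appendix

\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}
Some $z_\theta$ is nonconstant, while $z_0=0$. So for suitable $x,x'$, the continuous function $\theta\mapsto z_\theta(x)-z_\theta(x')$ takes uncountably many values. Choose $\theta_1,\theta_2,\dots$ whose values are linearly independent over the countable field $\mathbb{Q}(\alpha,\beta)$. The functions $z_{\theta_i}$ are then linearly independent over this field modulo constants. We rule out three cases.

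First, suppose one exponent vanishes, say $\beta=0$. All the functions $\alpha z_{\theta_i}$ and $e^{\alpha z_{\theta_i}}$ lie in a field of transcendence degree at most $d_0+d_\alpha$. This contradicts Fact~\ref{fact:ax}.

Next, suppose $\beta/\alpha\notin\mathbb{Q}$. Fact~\ref{fact:ax} applies to the $2k$ functions $\alpha z_{\theta_i},\beta z_{\theta_i}$, $i\leq k$. It gives $2k+1\leq k+d_\alpha+d_\beta$, which fails for large $k$.

Finally, suppose $\gamma\defeq j\alpha=-k\beta\ne0$ for positive integers $j,k$. Taking products shows that $d_\gamma,d_{-\gamma}<\infty$. A finite-dimensional function space is closed under pointwise limits, so $\cG_\gamma$ contains the entries of $\nabla_\theta e^{\gamma z_\theta}$. Therefore the entries of
\begin{align*}
\nabla_\theta z_\theta=\gamma^{-1}e^{-\gamma z_\theta}\,\nabla_\theta e^{\gamma z_\theta}
\end{align*}
lie in a finite-dimensional space independent of $\theta$. Integrating from $\theta=0$ gives $d_0<\infty$, which is the first case.

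For the last assertion, note that $d_{\bar\alpha}=d_\alpha$, and that $\bar\alpha/\alpha$ is not a positive number if $\alpha\notin\R$.\done

\subsection{Tie Equations}\label{app:tie}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:fisher} share a lemma, which we set up here. Let $E\subset\cX$ be compact with $|E|>0$. Let $f\colon E\to\R^p$, $p\ge1$, be continuous, and suppose that
\begin{align}
\ip{w}{f}\neq0\ \text{ a.e.\ on }E,\quad\text{for each }w\neq0.\label{eq:nondeg}
\end{align}
This then holds for complex $w$ too, with $\ip{\cdot}{\cdot}$ extended bilinearly.

Let $U,V\subset\Omega$ be compact sets of positive measure, and let $\mu$ denote normalized Lebesgue measure on either one. Given a compact $K\subset E$, the \emph{tie set} of $u\in U$ and $v\in V$ is
\begin{align*}
T(u,v)\defeq\{x\in K\colon\ell_u(x)=\ell_v(x)\}.
\end{align*}
We call $u$ and $v$ \emph{adjacent} if $T(u,v)$ has positive area, meaning $(n-1)$-dimensional Hausdorff measure. This is a Borel condition, since the tie sets are the sections of a compact set. We call $U$ and $V$ \emph{$\delta$-linked} if each point of either set is adjacent to all points of the other, except for a subset with $\mu\leq\delta$.

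We will use the coarea formula: for smooth $g$ and Borel $C$,
\begin{align}
\int_C\|\nabla g\|\,dx=\int_\R\area(C\cap\{g=t\})\,dt.\label{eq:coarea}
\end{align}
We say that $v_1,\dots,v_p$ \emph{pin} $u$ if there are $x_k\in T(u,v_k)$ with $f(x_1),\dots,f(x_p)$ linearly independent. The following two facts also hold with $U$ and $V$ exchanged.

\begin{fact}\label{fact:see}
Fix $u$, $\theta'$, and $w\neq0$. For a.e.\ $c'$ such that $v=(\theta',c')$ is adjacent to $u$, the function $\ip{w}{f}$ does not vanish identically on $T(u,v)$.
\end{fact}

This follows from \eqref{eq:coarea} with $g=\ell_u-z_{\theta'}$ and the null set $C=\{x\in K\colon\ip{w}{f(x)}=0\}$.

\begin{fact}\label{fact:pin}
Let $v_1,\dots,v_p$ be independent. Suppose each is uniform on a subset with $\mu\geq\frac12$ of a set that is $\delta$-linked with $U$, where the set and its $K$ may vary with the index. Then they pin any given $u\in U$ with probability at least $1-2p\delta$.
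\end{fact}

Indeed, suppose $v_1,\dots,v_{k-1}$ supply $k-1$ independent vectors, and take $w\ne0$ orthogonal to them. With probability at least $1-2\delta$, the point $v_k$ is adjacent to $u$. By Fact~\ref{fact:see}, it then almost surely supplies one more.

We call $(A,B)$ a \emph{large pair} if $A\subset U$ and $B\subset V$ are compact with $\mu(A),\mu(B)>\frac12$. A \emph{solution} on it is a pair $\sigma=(a,b)$ of continuous maps $a\colon A\to\R^p$, $b\colon B\to\R^p$ satisfying the \emph{tie equations}
\begin{align}
\ip{a(u)-b(v)}{f(x)}=0\quad\text{for }x\in T(u,v),\label{eq:tie}
\end{align}
for all $u\in A$, $v\in B$. It is \emph{constant} if $a$ and $b$ are identically equal to the same vector.

\begin{lemma}\label{lem:tie}
Suppose $U,V$ are $\delta$-linked with $\delta\leq1/(8p)$, and some large pair has a nonconstant solution. Then $d_\alpha\leq p$ for some real $\alpha$. If $f$ is analytic on $\cX$, then in addition $h\cG_\alpha\subset\spn\{f\}$ for some analytic $h\not\equiv0$.
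\end{lemma}

\begin{IEEEproof}
\emph{Step 1: The solution spaces have bounded dimension.} Consider a solution on a large pair, and suppose $b=0$ on a set with $\mu>\delta$. Each $u\in A$ is adjacent to a non-null part of this set, so $a(u)=0$ by Fact~\ref{fact:see}. The same argument then gives $b=0$ on $B$. By symmetry, we obtain the following uniqueness statement: \emph{a solution is zero if $a$ or $b$ vanishes on a set with $\mu>\delta$.} In particular, restriction to a smaller large pair is injective.

By Fact~\ref{fact:pin} and Fubini's theorem, some $v_1,\dots,v_p\in B$ pin all points of a subset of $A$ with $\mu\geq\frac38>\delta$. If $b(v_1)=\dots=b(v_p)=0$, then $a$ vanishes on this subset, and the solution is zero. So every solution space has dimension at most $p^2$.

Fix a large pair $(A,B)$ whose solution space $S$ has maximum dimension. By hypothesis $\dim S>p$, so $S$ contains a nonconstant solution. By maximality, each solution on a smaller large pair extends to a unique element of $S$.

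\emph{Step 2: Translations act on $S$.} Translation is continuous in $L^1$, so there is $\tau>0$ such that $A\cap(A-t)\cap(A-t')$ and $B\cap(B-t)\cap(B-t')$ form a large pair whenever $|t|,|t'|<\tau$. Since $T(u+t,v+t)=T(u,v)$, the translate $\sigma(\cdot+t)$ of $\sigma\in S$ is a solution on $(A\cap(A-t),B\cap(B-t))$. Let $M(t)\sigma\in S$ be its extension. The maps $M(t)$ are linear. Comparing solutions on the triple intersections gives
\begin{align*}
M(t)M(t')=M(t+t')\quad\text{if }|t|,|t'|,|t+t'|<\tau .
\end{align*}

By Step 1, $\|\sigma\|^2\defeq\int_B\|b\|^2d\mu$ defines a norm on $S$. As $S$ has finite dimension, for small $t$ and all $\sigma$, at least half of this integral comes from $B\cap(B-t)$. Hence, as $t\to0$,
\begin{align*}
\|M(t)\sigma-\sigma\|^2\leq2\int_{B\cap(B-t)}\!\|b(v+t)-b(v)\|^2d\mu\to0 .
\end{align*}
Thus $M(t)$ is a continuous local one-parameter group. So $M(t)=e^{tM}$ for $|t|<\tau$, where $M$ is a linear map on $S$.

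\emph{Step 3: $M\neq0$.} Suppose $M=0$, and let $(a,b)\in S$. Then $b(v+t)=b(v)$ whenever $|t|<\tau$ and both points lie in $B$. So $b$ takes finitely many values on each line $\{\theta'\}\times\R$. Fix $u\in A$, and apply Fact~\ref{fact:see} to each nonzero difference between $a(u)$ and one of these values. It follows that $b(v)=a(u)$ for a.e.\ $v\in B$ adjacent to $u$. These $v$ have $\mu>\frac12-\delta>\delta$, so the solution is constant by uniqueness. This contradicts $\dim S>p$.

\emph{Step 4: An exponent.} If $M$ has an eigenvalue $\alpha\in\mathbb{C}\setminus\{0\}$, take a complex eigenvector $(a,b)$. Then $b(v+t)=e^{\alpha t}b(v)$. Otherwise, $M$ is nilpotent and nonzero. In that case set $\alpha=0$, and take $\sigma=(a,b)$ with $(a_1,b_1)\defeq M\sigma\neq0$ and $M^2\sigma=0$. Then $b(v+t)=b(v)+tb_1(v)$. Both identities hold for $v,v+t\in B$ and $|t|<\tau$.

By uniqueness, $b$ in the first case and $b_1$ in the second is nonzero on a non-null set. By Fubini's theorem, there are $\theta'$ and a compact $J\subset\R$, of positive length and diameter less than $\tau$, such that $\{\theta'\}\times J\subset B$ and
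\begin{align*}
b(\theta',t)=w_0+\phi_\alpha(t)\,w\quad\text{for }t\in J,\quad\text{with }w\neq0 .
\end{align*}
Define $\psi(u,x)\defeq\phi_\alpha(\ell_u(x)-z_{\theta'}(x))$ and
\begin{align*}
Z_u\defeq\{x\in K\colon\ell_u(x)-z_{\theta'}(x)\in J\}.
\end{align*}
For $u\in A$ and $x\in Z_u$, the tie equations read
\begin{align}
\ip{w}{f(x)}\,\psi(u,x)=\ip{a(u)-w_0}{f(x)}.\label{eq:span}
\end{align}

\emph{Step 5: The rank of $\psi$.} Each point of $\{\theta'\}\times J$ is adjacent to a non-null part of $A$. By Fubini's theorem and \eqref{eq:coarea}, we have $|Z_u|>0$ for a non-null set of $u\in A$. Consequently,
\begin{align*}
&\int_{A^{p+1}}|Z_{u_0}\cap\dots\cap Z_{u_p}|\,d\mu^{p+1}\\
&\qquad=\int_K\mu\{u\in A\colon x\in Z_u\}^{p+1}dx>0 .
\end{align*}
When $Z_{u_0}\cap\dots\cap Z_{u_p}$ is non-null, \eqref{eq:nondeg} and \eqref{eq:span} show that the $p+1$ functions $\psi(u_k,\cdot)$ are linearly dependent on a non-null set, and hence on $\cX$. So for any fixed $x_0,\dots,x_p$, the analytic function $\det[\psi(u_k,x_l)]$ vanishes on a non-null subset of $\Omega^{p+1}$, and hence everywhere. Thus $\psi$ has rank at most $p$. The functions $\psi(u,\cdot)$ span $e^{-\alpha z_{\theta'}}\cG_\alpha$, which gives $d_\alpha\leq p$.

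By Proposition~\ref{prop:exp}, $\alpha$ is real, so the solution in Step 4 can be taken real. If $f$ is analytic, then \eqref{eq:span} holds on all of $\cX$ for a non-null set of $u$. By Fact~\ref{fact:rank}, these $\psi(u,\cdot)$ already span $e^{-\alpha z_{\theta'}}\cG_\alpha$. We can therefore take $h=\ip{w}{f}e^{-\alpha z_{\theta'}}$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The last statement follows from the first and Property~\ref{propty:suff}. For the rest, we verify the hypotheses of Lemma~\ref{lem:tie}. Put $L\defeq d^2$ and $\delta\defeq1/(11d^3)$.

\emph{Step 1: A set on which the features are regular.} Among measurable sets of positive measure, choose $E_0$ to minimize the dimension $p\leq d$ of $\cG$ restricted to $E_0$, modulo equality a.e. Let $f_1,\dots,f_p\in\cG$ restrict to a basis. By minimality, $\ip{w}{f}\neq0$ a.e.\ on $E_0$ for each $w\neq0$. By Lusin's theorem, there is a compact non-null $E_1\subset E_0$ to which $f$ restricts continuously. Let $E\subset E_1$ be a compact non-null set of density points of $E_1$.

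Choose a density point $x_0$ of $E$ at which the vectors $\gamma(\theta)\defeq\nabla_xz_\theta(x_0)$ span at least three dimensions. This is possible because $r\geq3$, so the condition fails only within the zero set of a nonzero analytic minor.

\emph{Step 2: Mutually adjacent cells.} Since $\gamma(0)=0$, the map $\gamma$ takes four affinely independent values. Approximate a path through the corresponding parameters by a polynomial path $\theta(t)$ in $\Theta$. Then $\gamma(\theta(t))$ has three coordinates $\chi_1,\chi_2,\chi_3$ such that $1,\chi_1,\chi_2,\chi_3$ are linearly independent. Let $\chi_4$ be a monomial outside their span.

The Wronskians of the first four and of all five functions are nonzero analytic functions, so they are both nonzero at some point. By Rolle's theorem and compactness, there is an open interval $I$ around it on which nontrivial combinations of the first four functions have at most three zeros, and those of all five have at most four, counted with multiplicity.

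Hence, for $t<t'$ in $I$, there is a unique function
\begin{align*}
q_{t,t'}=\xi_0+\xi_1\chi_1+\xi_2\chi_2+\xi_3\chi_3+\chi_4
\end{align*}
with double zeros at $t$ and $t'$. It has no further zeros in $I$, and does not change sign. Its sign is that of $q''_{t,t'}(t)\neq0$, which is continuous in $(t,t')$ and hence the same for all pairs. Replacing $\chi_4$ by $-\chi_4$ if necessary, we have $q_{t,t'}\leq0$.

Choose $t_1<\dots<t_{2L}$ in $I$ with distinct values of $\chi_1$. Put $\theta_i\defeq\theta(t_i)$, $c_i\defeq\chi_4(t_i)$, and
\begin{align*}
\lambda_i(\xi)\defeq\ip{\gamma(\theta_i)}{\xi}+c_i,\quad\xi\in\R^n .
\end{align*}
For $i<j$, let $\xi_{ij}\in\R^n$ carry the coefficients $\xi_1,\xi_2,\xi_3$ of $q_{t_i,t_j}$ in the three chosen coordinates, and zeros elsewhere. Then $\lambda_k(\xi_{ij})=q_{t_i,t_j}(t_k)-\xi_0$ for all $k$. So $\lambda_i=\lambda_j$ at $\xi_{ij}$, and both strictly exceed all other $\lambda_k$ on some closed ball $D_{ij}$ centered there. The $\lambda_k$ have distinct gradients.

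\emph{Step 3: Linked sets of classes.} For $\eta,\rho>0$, let $U_i$ be the set of $u=(\theta,c)$ with
\begin{align*}
\|\theta-\theta_i\|\leq\eta,\qquad|\ell_u(x_0)-\rho c_i|\leq\rho\eta .
\end{align*}
For $u\in U_i$, the function $\xi\mapsto\rho^{-1}\ell_u(x_0+\rho\xi)$ is within $O(\eta+\rho)$ of $\lambda_i$ in the $C^1$ norm on the balls of Step 2. Let $O_{ij}\defeq x_0+\rho D_{ij}$, and let $O'_{ij}$ be the concentric closed ball of half the radius. Fix $\eta$ small. Then there is $\kappa>0$ such that, for all small $\rho$ and all $u\in U_i$, $v\in U_j$:
\begin{itemize}
\item on $O_{ij}$, both $\ell_u$ and $\ell_v$ strictly exceed $\ell_{u'}$ for all $u'\in U_k$, $k\neq i,j$;
\item $\kappa\leq\|\nabla(\ell_u-\ell_v)\|\leq1/\kappa$ on $O_{ij}$;
\item within $O'_{ij}$, the surface $\{\ell_u=\ell_v\}$ has area at least $\kappa\rho^{n-1}$, and each of its sides has volume at least $\kappa\rho^n$.
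\end{itemize}

Define the tie sets between $U_i$ and $U_j$ using $K=E\cap O'_{ij}$. Since $x_0$ is a density point, $|O'_{ij}\setminus E|=o(\rho^n)$. Fix $u\in U_i$ and $\theta'$ with $\|\theta'-\theta_j\|\le\eta$. The values $c'$ with $(\theta',c')\in U_j$ form an interval of length $2\rho\eta$. By \eqref{eq:coarea} with $C=O'_{ij}\setminus E$, those for which $(\theta',c')$ is not adjacent to $u$ have total length at most
\begin{align*}
\kappa^{-2}\rho^{1-n}\,|O'_{ij}\setminus E|=o(\rho).
\end{align*}
The same holds with $i$ and $j$ exchanged. Fix $\rho$ so small that all pairs $U_i,U_j$ are $\delta$-linked, and that $|O'_{ij}\setminus E|<\kappa\rho^n$.

Now consider a task with at most one class $u_i$ from each $U_i$. It is solved by $\cG$, with scores equal to $\ip{w_i}{f}$ a.e.\ on $E_0$. We claim that, for $i<j$,
\begin{align}
w_i\neq w_j\quad\text{and}\quad\ip{w_i-w_j}{f}=0\text{ on }T(u_i,u_j).\label{eq:task}
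\end{align}
Both labels are the unique Bayes decision on a non-null part of $E$, which gives $w_i\neq w_j$. Moreover, a.e.\ on $E_1\cap O_{ij}$, the function $\ip{w_i-w_j}{f}$ is nonnegative where $\ell_{u_i}>\ell_{u_j}$ and nonpositive where $\ell_{u_i}<\ell_{u_j}$. At a point of $T(u_i,u_j)$, the set $E_1$ has density $1$ and each side has density $\frac12$. So the point is a limit of points of $E_1$ of each kind, and continuity proves the claim. In particular, $p\geq1$.

\emph{Step 4: A nonconstant solution.} Write $V_j\defeq U_{L+j}$ for $j\leq L$. Draw $u_i\in U_i$ and $v_i\in V_i$, $i\leq p$, independently and uniformly. Consider the following events:
\begin{itemize}
\item $v_1,\dots,v_p$ pin each of $u_1,\dots,u_p$;
\item for $p<i\leq L$, the points $v_1,\dots,v_p$ pin more than half of $U_i$, and $u_1,\dots,u_p$ pin more than half of $V_i$.
\end{itemize}
By Fact~\ref{fact:pin} and Markov's inequality, some event fails with probability at most $2p^2\delta+8Lp\delta<1$. Fix an outcome for which none fails. The points that are pinned with $|\det[f(x_1),\dots,f(x_p)]|\geq\kappa'$ form a compact set. For small $\kappa'>0$, these sets give large pairs $A_i\subset U_i$, $B_i\subset V_i$, for $p<i\leq L$.

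Suppose $p\le k\leq L$, and $(u_i,v_i)\in A_i\times B_i$ have been chosen for $p<i\leq k$. Let $S_k$ be the space of $(a_1,\dots,a_k,b_1,\dots,b_k)\in(\R^p)^{2k}$ such that
\begin{align*}
\ip{a_i-b_j}{f}=0\text{ on }T(u_i,v_j),\quad i,j\leq k .
\end{align*}
By pinning, $b_1,\dots,b_p$ determine all $a_i$, and these determine the remaining $b_j$. So we may regard $S_p\supset S_{p+1}\supset\cdots$ as subspaces of $\R^{p^2}$. Each $S_k$ contains the $p$-dimensional space of constant tuples, and a nonconstant tuple by \eqref{eq:task}. Hence $\dim S_k>p$.

Starting from $k=p$, keep choosing $(u_{k+1},v_{k+1})\in A_{k+1}\times B_{k+1}$ with $S_{k+1}\neq S_k$, for as long as this is possible. At every stage,
\begin{align*}
p<\dim S_k\leq p^2-(k-p),
\end{align*}
so $k<p^2\leq L$, and the next pair of sets is available. The process thus stops at some $k<L$. At that stage, $S_{k+1}=S_k$ for \emph{every} choice $(u,v)\in A_{k+1}\times B_{k+1}$.

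Fix one such choice. By \eqref{eq:task}, there is an element of $S_k$ whose extension to it has $a_{k+1}\neq b_{k+1}$. This element extends to every choice $(u,v)$. By pinning, the new vector $a_{k+1}$ is determined by $u$ and $b_1,\dots,b_p$, so it is a function $a(u)$ of $u$ alone. Likewise, $b_{k+1}=b(v)$. The pair $(a,b)$ satisfies \eqref{eq:tie} and is nonconstant.

It is also continuous. Indeed, if $u^{(l)}\to u$ in $A_{k+1}$, then any subsequence has a further subsequence along which the pinning points converge. Their limits pin $u$, because the determinants stay at least $\kappa'$ in absolute value. Cramer's rule then gives $a(u^{(l)})\to a(u)$, and the same argument applies to $b$. Lemma~\ref{lem:tie} now yields the theorem.\done

\subsection{Proof of Theorem~\ref{thm:rank}}\label{app:rank}
Call a pair of finite sets $\cX'\subset\cX$, $U'\subset\Omega$ \emph{realizable} if there are vectors $f(x),w_u\in\R^d$ such that
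\begin{align*}
\ell_u(x)>\ell_v(x)\ \Longrightarrow\ \ip{w_u-w_v}{f(x)}>0
\end{align*}
for all $x\in\cX'$ and $u,v\in U'$.

Suppose some pair is not realizable, and take the task defined by $U'$. Choose $\eps>0$ and a ball of probability at least $\eps$ around each $x\in\cX'$, on which the strict inequalities between posteriors at $x$ persist with margin greater than $\eps$. If each ball contained a point without a misranked pair of the stated kind, the features of these points would realize $(\cX',U')$. So one ball consists entirely of such misranked points, and the theorem follows.

We therefore assume that all pairs are realizable, and deduce $d^*\leq d$.

\emph{Step 1: A limit.} Since $r\geq1$ and $z_0=0$, the mixed derivative $\nabla_x\nabla_\theta z$ is not identically zero. So there is a closed ball $U\subset\Omega$, with center $u_0$, such that $x\mapsto\nabla_\theta z_\theta(x)$ is nonconstant for each $(\theta,c)\in U$.

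Consider the pairs with $U'\subset U$, where $U'$ contains $u_0$ and some $u_0+t$, $t\ne0$. Fix a realization of each. For $x\in\cX'$, rescale $f(x)$ so that
\begin{align*}
\psi_x(u)\defeq\ip{w_u-w_{u_0}}{f(x)}
\end{align*}
has maximum absolute value $1$ on $U'$, attained at a point $u_x$. Take an ultrafilter on these pairs along which each $x\in\cX$ belongs to $\cX'$ and each $u\in U$ belongs to $U'$. We obtain limits $\bar\psi_x\colon U\to[-1,1]$ and $\bar u_x\in U$. Determinants pass to the limit, so the $\bar\psi_x$ span at most $d$ dimensions. In addition, $\ell_u(x)>\ell_v(x)$ implies $\bar\psi_x(u)\geq\bar\psi_x(v)$.

Let $I_x$ be the open interval of values $\ell_u(x)$ with $u$ in the interior of $U$. For $t\in I_x$, put
\begin{align*}
\Psi_x(t)\defeq\sup\{\bar\psi_x(u)\colon u\in U,\ \ell_u(x)<t\}.
\end{align*}
This function is nondecreasing, and $\bar\psi_x(u)=\Psi_x(\ell_u(x))$ whenever $\ell_u(x)$ is one of its continuity points. Hence the equality holds for a.e.\ $u$.

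\emph{Step 2: $\Psi_x$ is nonconstant for a.e.\ $x$.} If $\Psi_x$ is constant, then $\bar\psi_x=\bar\psi_x(u_0)=0$ in the interior of $U$.

For fixed $u=(\theta,c)\in U$, the set of $x$ with $\ell_u(x)\notin I_x$ is null. Indeed, for such $x$, the point $u$ is an extremum of $v\mapsto\ell_v(x)$ on the ball, and lies on its boundary. So $(\nabla_\theta z_\theta(x),1)$ is parallel to $u-u_0$, which prescribes the value of $\nabla_\theta z_\theta(x)$.

Suppose $\Psi_x$ were constant for a non-null set of $x$. We could then choose $x_0,\dots,x_d$ successively from this set, with $\ell_{\bar u_{x_i}}(x_j)\in I_{x_j}$ for $i<j$. For such $i,j$, there are interior points $v,v'$ with
\begin{align*}
\ell_v(x_j)<\ell_{\bar u_{x_i}}(x_j)<\ell_{v'}(x_j).
\end{align*}
Along the ultrafilter, $\psi_{x_j}(u_{x_i})$ lies between $\psi_{x_j}(v)$ and $\psi_{x_j}(v')$, so it tends to $0$. Thus the matrices $[\psi_{x_j}(u_{x_i})]_{i,j=0}^d$, which have rank at most $d$, tend to a triangular matrix with diagonal entries $\pm1$. This is impossible.

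\emph{Step 3: Exponential polynomials.} Among the non-null sets on which $\Psi_x$ is nonconstant, choose $\cX_0$ to minimize the dimension $p$ of $\cW\defeq\spn\{\bar\psi_x\colon x\in\cX_0\}$, modulo equality a.e.\ on $U$. Then $1\le p\leq d$, and removing a null set from $\cX_0$ does not change $\cW$.

Call $x,x'$ \emph{separated} if $\nabla_\theta z_\theta(x)$ and $\nabla_\theta z_\theta(x')$ differ as functions of $\theta$. Each $x$ is separated from a.e.\ $x'$. Given $x_0\in\cX_0$, we can therefore choose $x_1,\dots,x_p\in\cX_0$ successively, so that $x_0,\dots,x_p$ are pairwise separated and $\bar\psi_{x_1},\dots,\bar\psi_{x_p}$ form a basis of $\cW$. Expanding $\bar\psi_{x_0}$ in this basis gives
\begin{align}
\sum_{k=0}^p\Phi_k\bigl(z_\theta(x_k)+c\bigr)=0\quad\text{a.e.\ on }U,\label{eq:abel}
\end{align}
where $\Phi_0=\Psi_{x_0}$, and each $\Phi_k$ is a multiple of $\Psi_{x_k}$.

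Let $t_0\in I_{x_0}$. By separation and analyticity, we can choose an interior point $(\theta^*,c^*)$ of $U$ with $z_{\theta^*}(x_0)+c^*=t_0$, and a direction $e\in\R^m$, such that the derivatives $\beta_k\defeq\partial_ez_\theta(x_k)|_{\theta=\theta^*}$ are distinct. Convolve all $\Phi_k$ with one smooth mollifier of small support. Then \eqref{eq:abel} holds everywhere on a fixed neighborhood of $(\theta^*,c^*)$.

Apply $\partial_e^j\partial_c^{p-j}$ at $\theta=\theta^*$, for $j=0,\dots,p$. This expresses
\begin{align*}
\sum_{k=0}^p\beta_k^j\,\Phi_k^{(p)}\bigl(z_{\theta^*}(x_k)+c\bigr)
\end{align*}
as a linear combination of lower derivatives, whose coefficients depend neither on $c$ nor on the mollifier. The Vandermonde matrix $[\beta_k^j]$ is invertible. So the functions $c\mapsto\Phi_k(z_{\theta^*}(x_k)+c)$ solve a fixed explicit system of linear differential equations with constant coefficients near $c^*$.

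The solutions of this system are exponential polynomials and form a finite-dimensional space, which is closed in $L^1$. Letting the mollifier shrink, we see that $\Psi_{x_0}$ equals an exponential polynomial a.e.\ near $t_0$, and hence everywhere near $t_0$ by monotonicity. As $I_{x_0}$ is connected, $\Psi_{x_0}$ is a single exponential polynomial on it.

\emph{Step 4: A common exponent.} The functions $u\mapsto\Psi_x(\ell_u(x))$, $x\in\cX_0$, now extend analytically to $\Omega$, and they still span $p$ dimensions. Some nonzero polynomial in $\partial_c$ annihilates a basis, and hence all of them. So there are finitely many possibilities for the minimal monic polynomial $R$ with $R(d/dt)\Psi_x=0$. Pass to a non-null subset of $\cX_0$ on which $R$ is fixed.

If $R(\lambda)$ has a root $\alpha\neq0$, apply the operator given by $R(\lambda)/(\lambda-\alpha)$ at $\lambda=\partial_c$. Otherwise, $R(\lambda)=\lambda^j$ with $j\geq2$, since $\Psi_x$ is nonconstant. In that case set $\alpha=0$, apply $\partial_c^{j-2}$, and subtract the value at $u=(0,0)$. In both cases, one linear map sends each $\Psi_x(\ell_u(x))$ to a nonzero multiple of $\phi_\alpha(\ell_u(x))$, as functions of $u$.

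By Fact~\ref{fact:rank}, $d_\alpha\leq p\leq d$. Proposition~\ref{prop:exp} shows that $\alpha$ is real, so $d^*\leq d$.\done

\subsection{Proof of Corollary~\ref{cor:loc}}\label{app:loc}
If some $e\neq0$ were orthogonal to all $\nabla_xz_\theta(0)$, then $\partial_e\log\pi_0$ would be constant, and $\pi_0$ would not be integrable. So $r=n$.

Put $q=\pi_0^\alpha$ if $\alpha\ne0$, and $q=\log\pi_0$ if $\alpha=0$. Then $d_\alpha<\infty$ if and only if the translates of $q$ span a finite-dimensional space. For continuous $q$, this holds if and only if $q$ is an exponential polynomial \cite{AK}.

It remains to exclude $\alpha>0$. On a finite-dimensional span of translates of $q=\pi_0^\alpha$, the $L^{1/\alpha}$ quasi-norms over $\R^n$ and over a fixed ball would be equivalent, since the functions are analytic. But on $q(\cdot-\theta)$ the first equals $1$, while the second tends to $0$ as $\|\theta\|\to\infty$.\done

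\subsection{Proof of Theorem~\ref{thm:fisher}}\label{app:fisher}
Let $\cG=\spn\{1,s\}$, with a basis $f=(1,f_2,\dots,f_d)$. Statement 3) says that $\cG_\alpha\subset\cG$, so it implies 1) by Property~\ref{propty:suff}. Clearly 1) implies 2). To show that 2) implies 3), we use a local form of the classical fact that general hyperplane sections are nondegenerate.

\begin{lemma}\label{lem:section}
Let $O$ be an open ball on which the Jacobian $Df$ has rank at least two. Let $W\subset\R^d$ be open and nonempty. Suppose that for all $w\in W$, the set $Z_w\defeq\{x\in O\colon\ip{w}{f(x)}=0\}$ is nonempty, and $\nabla\ip{w}{f}\neq0$ on it. Then $f(Z_w)$ spans $w^\perp$ for some $w\in W$.
\end{lemma}

\begin{IEEEproof}
Let $k\geq1$ be the largest dimension spanned by any $f(Z_w)$. Choose $w\in W$ and $x_1,\dots,x_k\in Z_w$ with linearly independent $f(x_i)$, and suppose $k\leq d-2$. Let $H$ be spanned by $f(x_1)$ and the columns of $Df(x_1)$. Since $f_1=1$, we have $\dim H\geq3$.

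The values of $f$ on any open set span $\R^d$. So we can move $x_2,\dots,x_k$ slightly, one at a time, so that $F\defeq\spn\{f(x_1),\dots,f(x_k)\}$ has dimension $k$ and $\dim(H+F)\geq k+2$. For small moves, the projection $w'$ of $w$ onto $F^\perp$ lies in $W$. By the maximality of $k$, we have $f(Z_{w'})\subset F$. Differentiating along $Z_{w'}$ at $x_1$ shows that $Df(x_1)$ maps a hyperplane into $F$. So $\dim(H+F)\leq k+1$, a contradiction.
\end{IEEEproof}

Near some $x_0$, two entries of $s(x)-s(x_0)$ define a submersion $\xi(x)\in\R^2$. Let $e_2,e_3,e_4\in\R^2$ be unit vectors with sum zero. For small $\rho>0$, define elements of $\cG$ by
\begin{align*}
g_1\defeq0,\qquad g_k\defeq\ip{e_k}{\xi}-\rho\quad(k=2,3,4).
\end{align*}
At the six points $\xi=\rho e_k$ and $\xi=-4\rho e_k$, each pair of these functions in turn ties for the maximum. So for each pair $i<j$ there is a closed ball $O_{ij}$, with $\operatorname{rank}Df\geq2$ on it, such that:
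\begin{itemize}
\item on $O_{ij}$, both $g_i$ and $g_j$ strictly exceed the other two functions, and $\nabla(g_i-g_j)\neq0$;
\item the interior of $O_{ij}$ meets $\{g_i=g_j\}$.
\end{itemize}
We call this intersection the \emph{face} $(i,j)$. These properties persist under $C^1$-small perturbations of the $g_k$. So does any lower bound on the dimension spanned by $f$ on a union of faces.

By Lemma~\ref{lem:section}, we may perturb $g_2,g_3,g_4$ within $\cG$ so that $f$ spans $d-1$ dimensions on each face $(1,k)$. For $k=3,4$, the function $g_k$ vanishes on the face $(1,k)$ and is positive on the face $(2,k)$. So $f$ spans $\R^d$ on their union.

Write $g_k=\ip{\eta_k}{s}+c_k$, and put $u_k\defeq(t\eta_k,tc_k)$. As $t\downarrow0$, we have $\ell_{u_k}/t\to g_k$ in $C^1$ on the balls. Fix $t$ small, and then small closed balls $U,V$ centered at $u_3,u_4$. For all $u\in U$ and $v\in V$, the task $(u_1,u_2,u,v)$ has parameters of norm less than $\eps$, and its functions $\ell_{u_1},\ell_{u_2},\ell_u,\ell_v$ have all the properties above.

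By 2), this task is solved by scores $\ip{w_k}{f}$. The $w_k$ are distinct, and $\ip{w_i-w_j}{f}$ vanishes on the face $(i,j)$. The face $(1,2)$ does not depend on $(u,v)$, and it confines $w_2-w_1$ to a fixed line. Subtract $w_1$ from all weights and multiply them by a nonzero scalar, so that $w_1=0$ and $w_2$ is a fixed vector. This preserves distinctness and the equations on the faces.

The faces $(1,3)$ and $(2,3)$ depend only on $u$, and they determine $w_3=a(u)$. This function is continuous, because $d$ points with independent features can be chosen on these faces locally continuously in $u$. Likewise, $w_4=b(v)$ is continuous, and $a(u)\neq b(v)$.

Take $E=K$ to be a closed ball in the interior of $O_{34}$, centered at a point where $\ell_{u_3}=\ell_{u_4}$. After shrinking $U$ and $V$, all $u\in U$ and $v\in V$ are adjacent, and $(a,b)$ is a nonconstant solution on $(U,V)$. Lemma~\ref{lem:tie} gives a real $\alpha$ with $d_\alpha\leq d$.

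Finally, $\cG_\alpha$ contains $1$. Having finite dimension, it also contains the entries of $\nabla_\theta\phi_\alpha(z_\theta)|_{\theta=0}=s$. Hence $\cG_\alpha=\cG$, which gives 3).\done

\begin{thebibliography}{99}
\bibitem{JH} T.~S. Jaakkola and D.~Haussler, ``Exploiting generative models in discriminative classifiers,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~11, 1999, pp.~487--493.
\bibitem{XZ} X.~Xu and L.~Zheng, ``Kernel subspace and feature extraction,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2023.
\bibitem{Tsuda} K.~Tsuda, S.~Akaho, M.~Kawanabe, and K.-R. M\"uller, ``Asymptotic properties of the Fisher kernel,'' \emph{Neural Comput.}, vol.~16, 2004.
\bibitem{HMWZ} S.-L. Huang, A.~Makur, G.~W. Wornell, and L.~Zheng, ``Universal features for high-dimensional learning and inference,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~21, 2024.
\bibitem{XHZW} X.~Xu, S.-L. Huang, L.~Zheng, and G.~W. Wornell, ``An information theoretic interpretation to deep neural networks,'' \emph{Entropy}, vol.~24, no.~1, 2022.
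\bibitem{Lak} A.~Lakkapragada, ``Exponential family discriminant analysis: Generalizing LDA-style generative classification to non-Gaussian models,'' arXiv:2603.20655, 2026.
\bibitem{DLS} B.~Dai, N.~Li, and D.~Schuurmans, ``Spectral ghost in representation learning: A unified view from component analysis to self-supervised learning,'' arXiv:2601.20154, 2026.
\bibitem{Koopman} B.~O. Koopman, ``On distributions admitting a sufficient statistic,'' \emph{Trans. Amer. Math. Soc.}, vol.~39, pp.~399--409, 1936.
\bibitem{Yang} Z.~Yang, Z.~Dai, R.~Salakhutdinov, and W.~W. Cohen, ``Breaking the softmax bottleneck: A high-rank RNN language model,'' in \emph{Proc. ICLR}, 2018.
\bibitem{Weller} O.~Weller, M.~Boratko, I.~Naim, and J.~Lee, ``On the theoretical limitations of embedding-based retrieval,'' arXiv:2508.21038, 2025.
\bibitem{Roz} B.~Rozonoyer \emph{et al.}, ``Autoregressive ranking: Bridging the gap between dual and cross encoders,'' arXiv:2601.05588, 2026.
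\bibitem{GA} N.~Godey and Y.~Artzi, ``Lost in backpropagation: The LM head is a gradient bottleneck,'' arXiv:2603.10145, 2026.
\bibitem{AN} S.~Amari and H.~Nagaoka, \emph{Methods of Information Geometry}. Amer. Math. Soc., 2000.
\bibitem{Wong} T.-K.~L. Wong, ``Logarithmic divergences from optimal transport and R\'enyi geometry,'' \emph{Inf. Geom.}, vol.~1, 2018, arXiv:1712.03610.
\bibitem{DV} A.~K. Dewdney and J.~K. Vranch, ``A convex partition of $R^3$ with applications to Crum's problem and Knuth's post-office problem,'' \emph{Utilitas Math.}, vol.~12, pp.~193--199, 1977.
\bibitem{MPP} D.~Mar\'in, J.~V. Pereira, and L.~Pirio, ``On planar webs with infinitesimal automorphisms,'' arXiv:math/0605066, 2006.
\bibitem{Ax} J.~Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.}, vol.~93, pp.~252--268, 1971.
\bibitem{Cooper} P.~W. Cooper, ``The hypersphere in pattern recognition,'' \emph{Inf. Control}, vol.~5, pp.~324--346, 1962.
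\bibitem{KR} S.~Karlin and H.~Rubin, ``The theory of decision procedures for distributions with monotone likelihood ratio,'' \emph{Ann. Math. Statist.}, vol.~27, pp.~272--299, 1956.
\bibitem{AK} P.~M. Anselone and J.~Korevaar, ``Translation invariant subspaces of finite dimension,'' \emph{Proc. Amer. Math. Soc.}, vol.~15, pp.~747--752, 1964.
\end{thebibliography}

\end{document}
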